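# Trading Density against Cut: A Tight Quasi-Polynomial Bound and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miyauchi and Kakimura (CIKM 2018) proposed to find a community in an edge-weighted graph by maximizing its density minus $\alpha$ times its average cut, and solved this problem in polynomial time for each $\alpha$. We determine how many trade-offs the model can produce as $\alpha$ varies, and which other ways of combining the two criteria are tractable. First, we prove that on $n$-vertex weighted graphs the optimal value, as a function of $\alpha$, has $n^{\Theta(\log n)}$ linear pieces in the worst case. Second, we classify all continuous semialgebraic functions of the density and the average cut that are nondecreasing in the former and nonincreasing in the latter. According to the shape of its sublevel sets, maximizing such a function exactly on weighted graphs is polynomial-time solvable, or takes $n^{\Theta(\log n)}$ time up to polynomial factors (the lower bound assumes the Exponential Time Hypothesis), or is strongly NP-hard. Unless FPT = W[1], the polynomial case occurs precisely when every nontrivial threshold test for the function is a finite disjunction of threshold tests for the Miyauchi–Kakimura objective.

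**KEYWORDS:** Community detection; densest subgraph; quality functions; parametric optimization; submodular functions

## 1 INTRODUCTION

A community in a graph should have many edges inside and few edges leaving it. These two requirements compete, so an optimization model that respects both must decide how to weigh one against the other.

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices and positive edge weights. For nonempty $S\subseteq V$, write $w_{\rm in}[S]$ and $w_{\rm cut}[S]$ for the total weight of the edges with two endpoints and exactly one endpoint in $S$, respectively. The *density* and the *average cut* of $S$ are
$$\rho(S)=\frac{w_{\rm in}[S]}{|S|},\qquad \sigma(S)=\frac{w_{\rm cut}[S]}{|S|}.$$
The density alone can be maximized in polynomial time [6, 12]. Miyauchi and Kakimura [20] showed that the same holds for the following problem.

**Problem 1** (Dense subgraph with sparse cut [20]). *Given $G$ and $\alpha\ge 0$, find a nonempty $S\subseteq V$ maximizing $f_\alpha(S)=\rho(S)-\alpha\,\sigma(S)$.*

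This model raises two questions. The first concerns the parameter. A user seldom knows the right $\alpha$ and would like to see the whole trade-off, that is, the convex piecewise linear function
$$F_G(\alpha)=\max_S f_\alpha(S)$$
together with a community for each linear piece. How many pieces can there be? To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for weighted graphs.

The second question concerns the model itself. Subtraction is only one way to combine the criteria. One could charge $\sigma^2$ or $\sqrt\sigma$ for the cut, or multiply the density by the fraction of the degree sum that stays inside. Which of these quality functions can be maximized efficiently?

### 1.1 Our Contribution

We answer both questions. Call $\Phi:[0,\infty)^2\to\mathbb R$ *admissible* if it is continuous, nondecreasing in its first argument, nonincreasing in its second, and semialgebraic. Here semialgebraic means that its graph is described by a Boolean combination of polynomial inequalities with integer coefficients. Each fixed admissible $\Phi$ defines a problem.

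**Problem 2** ($\Phi$-community). *Given $G$, find a nonempty $S\subseteq V$ maximizing $\Phi(S):=\Phi(\rho(S),\sigma(S))$.*

Since $\Phi(V)\ge\Phi(0,0)$, we consider only thresholds $t>\Phi(0,0)$. For these, put
$$\Omega_t=\{(\rho,\sigma)\in[0,\infty)^2\mid \Phi(\rho,\sigma)\le t\}.$$
We call $\Phi$ *polyhedral* if every $\Omega_t$ is a convex polyhedron, *curved* if every $\Omega_t$ is convex but some $\Omega_t$ is not a polyhedron, and *nonconvex* otherwise. Our results are as follows.

- (i) $F_G$ has $n^{O(\log n)}$ pieces for every weighted graph (Theorem 1).
- (ii) There are weighted graphs for which it has $n^{\Omega(\log n)}$ pieces (Theorem 4).
- (iii) The complexity of Problem 2 is given by Table 1 for every admissible $\Phi$ (Theorems 2, 3, 5 and 6).

**Table 1: Exact maximization on weighted graphs. Factors polynomial in the input length are omitted.**

| Type | Examples | Complexity |
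|---|---|---|
| Polyhedral | $\rho-\alpha\sigma$, $\ \rho/(1+\sigma)$ | Polynomial |
| Curved | $\rho-\sqrt\sigma$, $\ \rho\cdot\frac{2\rho}{2\rho+\sigma}$ | $n^{O(\log n)}$; not polynomial unless FPT = W[1]; not $n^{o(\log n)}$ under the Exponential Time Hypothesis (ETH) |
| Nonconvex | $\rho-\sigma^2$, $\ \min\{\rho,1\}-\sigma$ | Strongly NP-hard |

(i) Consider optimal communities whose average degrees are close to each other. We show that every cell of their Venn diagram has nearly the same average degree as they do. When we restrict attention to a narrower range of average degrees, many cells must therefore merge or disappear. The argument works for any submodular function in place of the cut function.

(ii) We place $n^{\Omega(\log n)}$ communities exactly on a parabola and keep all other subsets on one side of it. The construction is recursive. Each step roughly triples the number of variables and multiplies the number of communities by $n^{\Omega(1)}$.

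(iii) The bound in (i) gives the algorithm for curved functions. Every curved boundary contains an arc that is almost a parabola, so the construction in (ii) gives the matching hardness. As a consequence, unless FPT = W[1], the model of [20] is essentially the only admissible one that is polynomial-time solvable on weighted graphs (Corollary 1). The hardness of the curved case requires high-precision weights: on unweighted graphs our algorithm runs in polynomial time.

### 1.2 Related Work

The complexity of quality functions has mostly been studied one function or family at a time; see the survey [19]. Šíma and Schaeffer [25] proved hardness for several cluster measures. Kawase and Miyauchi [18] replaced the denominator of the density by a function of $|S|$, and obtained polynomial algorithms for concave functions and hardness for certain convex ones. Harb, Yassin and Chekuri [14] studied general submodular and supermodular ratio problems, which include Problem 1. Rozenshtein et al. [24] enumerated the trade-off between density and a different criterion, edge similarity.

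Deciding whether some $S$ has $f_\alpha(S)>b$ is a minimum cut problem with two monotone parameters. One monotone parameter gives only $O(n)$ breakpoints [10]. In contrast, exponentially many cuts can occur with one unrestricted parameter [4] or with two monotone parameters [1]; see also the survey [22]. Thus (i) does not follow from general bounds for parametric cuts.

The order $n^{\Theta(\log n)}$ is known for parametric shortest paths, by work of Gusfield [13], Carstensen [5], and Mulmuley and Shah [21]. Gajjar and Radhakrishnan [9] extended the lower bound to planar graphs. Our recursion has the same growth pattern as those lower bounds, but uses different gadgets.

We borrow four further ideas. Nikolova et al. [23] maximized quasi-convex functions by enumerating breakpoints, and the enumeration method is due to Eisner and Severance [8]. Goemans, Gupta and Jaillet [11] bounded a nonnegative submodular function on the lattice generated by a family of sets. Ishikawa [16] encoded integer variables by chains of vertices in a cut problem.

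## 2 FUNCTIONS OF DENSITY AND AVERAGE CUT

We assume $n\ge2$. In algorithmic statements the weights are rational, and $\langle G\rangle$ denotes the binary encoding length of $G$. Let ${\rm vol}(S)$ be the sum of the weighted degrees in $S$, and let
$$\delta(S)={\rm vol}(S)/|S|=2\rho(S)+\sigma(S)$$
be the average degree. With $\lambda=1/(1+2\alpha)\in(0,1]$ we have
$$f_\alpha(S)=\frac{\lambda\,\delta(S)-\sigma(S)}{2\lambda}.\tag{1}$$
A set is *optimal for $\lambda$* if it maximizes $\lambda\delta(S)-\sigma(S)$. For rational $\lambda\in(0,1]$, such a set ${\rm Opt}(\lambda)$ can be found in polynomial time [20, Theorem 1]. We put ${\rm Opt}(0)=V$.

We use three standard facts [2, 3].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, a nonempty set of reals so defined contains an algebraic number, and values of $\Phi$ at rational points can be compared with each other, or with a fixed algebraic number, in polynomial time.
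- **(F2)** Apart from finitely many points, the domain of a univariate semialgebraic function splits into finitely many open intervals on which the function is smooth and its second derivative is positive, negative, or identically zero.
- **(F3)** Real roots of nonzero integer polynomials of bounded degree with $B$-bit coefficients have absolute value at most $2^{O(B)}$. Distinct such roots are at least $2^{-O(B)}$ apart, and they can be approximated in time polynomial in $B$ and the number of bits required.

Fix an admissible $\Phi$. For $t>\Phi(0,0)$ and $\delta\ge0$, define
$$\beta_t(\delta)=\min\Big\{\sigma\in[0,\delta]\ \Big|\ \Phi\big(\tfrac{\delta-\sigma}{2},\sigma\big)\le t\Big\}.$$
The minimum exists because $\Phi$ is continuous and $\sigma=\delta$ is feasible. By (F1), $\beta_t(\delta)$ is semialgebraic in $(t,\delta)$.

**Lemma 1.** *The function $\beta_t$ is nondecreasing and 1-Lipschitz, and it vanishes near $0$. For nonempty $S$,*
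$$\Phi(S)>t\iff \sigma(S)<\beta_t(\delta(S)).\tag{2}$$
*Moreover, $\Omega_t$ is convex if and only if $\beta_t$ is convex. In that case it is a polyhedron if and only if $\beta_t$ consists of finitely many linear pieces.*

PROOF. For fixed $\delta$, the value $\Phi(\frac{\delta-\sigma}2,\sigma)$ is nonincreasing in $\sigma$. Hence, in the coordinates $(\delta,\sigma)$, the set $\Omega_t$ is given by $\beta_t(\delta)\le\sigma\le\delta$. This proves (2) and the last two statements.

Let $h>0$. The point $(\delta+h,\beta_t(\delta)+h)$ has the same density as $(\delta,\beta_t(\delta))$ and a larger average cut, so $\beta_t(\delta+h)\le\beta_t(\delta)+h$. If $\beta_t(\delta+h)\le\delta$, then $(\delta,\beta_t(\delta+h))$ lies in $\Omega_t$ by monotonicity in the density, so $\beta_t(\delta)\le\beta_t(\delta+h)$. Otherwise this inequality is trivial. Finally, $\Phi(\delta/2,0)\le t$ for small $\delta$ by continuity. $\square$

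## 3 EXACT ALGORITHMS

In this section we bound the number of pieces and derive the two algorithms in Table 1.

### 3.1 The Number of Pieces

Let $g:2^V\to\mathbb R$ satisfy $g(\emptyset)=0$ and be *submodular*, that is, $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$. Let $a(S)=\sum_{v\in S}a_v$ for arbitrary reals $a_v$, and call $a(S)/|S|$ the *mean* of $S$. Consider
$$\tau(\lambda)=\max_{\emptyset\ne S\subseteq V}\frac{\lambda a(S)-g(S)}{|S|}\qquad(\lambda\in\mathbb R).$$
For $g=w_{\rm cut}$ and $a={\rm vol}$, equation (1) matches the pieces of $F_G$ with those of $\tau$ on $(0,1]$.

Let $m_1<\dots<m_N$ be the slopes of $\tau$. Choose $\lambda_i$ in the interior of the $i$th piece and a maximizer $S_i$ at $\lambda_i$. Then $S_i$ has mean $m_i$.

Let $J$ be a bounded interval, of length $|J|$, that contains at least one slope. Partition $\bigcup_{m_i\in J}S_i$ by putting two vertices in the same class when they belong to the same sets $S_i$ with $m_i\in J$. We call these classes the *atoms* of $J$. If $J'\subseteq J$, every atom of $J'$ is a union of atoms of $J$.

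**Lemma 2.** *The mean of every atom of $J$ is within $4n^2|J|$ of every slope in $J$.*

PROOF. If $J$ contains only one slope $m_i$, its only atom is $S_i$. Otherwise let $\lambda^-<\lambda^+$ be the smallest and largest $\lambda_i$ with $m_i\in J$, and put $\ell=\lambda^+-\lambda^-$. Define
$$\Delta_\lambda(S)=g(S)-\lambda a(S)+\tau(\lambda)|S|.$$
This function is nonnegative and submodular, and $\Delta_\lambda(\emptyset)=0$. Therefore
$$\max\{\Delta_\lambda(X\cup Y),\,\Delta_\lambda(X\cap Y)\}\le\Delta_\lambda(X)+\Delta_\lambda(Y).\tag{3}$$
All slopes of $\tau$ on $[\lambda^-,\lambda^+]$ lie in $J$. Hence, for $\lambda$ in this range and $m_i\in J$,
$$\Delta_\lambda(S_i)=|S_i|\big(\tau(\lambda)-\tau(\lambda_i)-m_i(\lambda-\lambda_i)\big)\le n\ell|J|.$$

Let $A$ be an atom. Among the sets $S_i$ with $m_i\in J$, let $X$ be the intersection of those containing $A$, and let $Y$ be the union of the others. Then $A=X\setminus Y$. Since $|V|=n$, at most $n$ of the sets suffice to form $X$, and at most $n$ suffice to form $Y$. By (3), for $\lambda\in\{\lambda^-,\lambda^+\}$,
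$$0\le\Delta_\lambda(X)\le n^2\ell|J|,\qquad 0\le\Delta_\lambda(X\cap Y)\le2n^2\ell|J|.$$

Put $\bar m=(\tau(\lambda^+)-\tau(\lambda^-))/\ell\in J$. Every set $T$ satisfies
$$\Delta_{\lambda^-}(T)-\Delta_{\lambda^+}(T)=\ell\,\big(a(T)-\bar m|T|\big).$$
Applying this to $X$ and $X\cap Y$ and subtracting, we obtain $\big|a(A)-\bar m|A|\big|\le3n^2|J|$. The lemma follows because $|A|\ge1$ and every slope in $J$ is within $|J|$ of $\bar m$. $\square$

Let $\nu(k)$ be the largest number of slopes in an interval with at most $k$ atoms. Clearly $\nu(1)=1$ and $N\le\nu(n)$.

**Lemma 3.** *For $k\ge2$, we have $\nu(k)\le\nu(k-1)+100n^4\,\nu(\lfloor3k/4\rfloor)$.*

PROOF. It suffices to consider an interval $J$ with exactly $k$ atoms. Let $\mu$ be a median of their means, and let $R$ be the largest distance of one of these means from $\mu$. Every slope in $J$ is a weighted average of the means, so it lies in $[\mu-R,\mu+R]$. If $R=0$, there is only one slope. Assume $R>0$, and put $r=R/(10n^2)$. Below we ignore intervals that contain no slope.

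First consider $J_0=J\cap[\mu-r,\mu+r]$. By Lemma 2, its atoms have means within $8n^2r+r<R$ of $\mu$. Thus some atom of $J$ is not an atom of $J_0$. The atoms of $J_0$ are disjoint unions of atoms of $J$, so there are at most $k-1$ of them.

Next, split each of $[\mu-R,\mu-r]$ and $[\mu+r,\mu+R]$ into $50n^4$ equal intervals, and let $J'$ be the intersection of one of them with $J$. Since $4n^2|J'|<r$, Lemma 2 shows that the means of all atoms of $J'$ lie strictly on one side of $\mu$. Hence the number $x$ of atoms of $J$ that are also atoms of $J'$ is at most $k/2$. Every other atom of $J'$ contains at least two atoms of $J$. So $J'$ has at most $x+(k-x)/2\le3k/4$ atoms.

Summing over $J_0$ and the intervals $J'$ proves the lemma. $\square$

Unrolling the first term gives $\nu(k)\le100n^5\,\nu(\lfloor3k/4\rfloor)$ for $2\le k\le n$. This proves the following.

**Theorem 1.** *The function $\tau$ has at most $(100n^5)^{\lceil\log_{4/3}n\rceil}$ linear pieces. In particular, $F_G$ has $n^{O(\log n)}$ pieces for every graph with positive real weights.*

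### 3.2 Algorithm for Convex Sublevel Sets

For the rest of Section 3, let $g=w_{\rm cut}$ and $a={\rm vol}$.

**Lemma 4.** *Suppose that $\beta_t$ is convex and $\Phi(S)>t$. Let $\lambda\in[0,1]$ be the slope of a supporting line of $\beta_t$ at $\delta(S)$. Then every set $S'$ that is optimal for $\lambda$ satisfies $\Phi(S')>t$.*

PROOF. Write the line as $\lambda\delta-\mu$. By (2), $\lambda\delta(S)-\sigma(S)>\mu$, so the same inequality holds for $S'$. Thus $\sigma(S')<\lambda\delta(S')-\mu\le\beta_t(\delta(S'))$, and (2) applies again. $\square$

Algorithm 1 uses the method of Eisner and Severance [8]. With $O(N)$ calls to ${\rm Opt}$, this method produces a list $\mathcal L$ containing an optimal set for every $\lambda\in[0,1]$.

> **Algorithm 1: Trade-off enumeration**
>
> **Input:** $G=(V,E,w)$  **Output:** $S\subseteq V$
>
> 1. $T\leftarrow{\rm Opt}(1)$ and $\mathcal L\leftarrow\{V,T\}$;
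> 2. Explore$(V,T)$;
> 3. **return** a set in $\mathcal L$ maximizing $\Phi$.
>
> **Procedure** Explore$(S,T)$
>
> 1. **if** $\delta(S)=\delta(T)$ **then return**;
> 2. $\lambda\leftarrow(\sigma(T)-\sigma(S))/(\delta(T)-\delta(S))$ and $X\leftarrow{\rm Opt}(\lambda)$;
> 3. **if** $\lambda\delta(X)-\sigma(X)>\lambda\delta(S)-\sigma(S)$ **then** add $X$ to $\mathcal L$, and call Explore$(S,X)$ and Explore$(X,T)$.

**Theorem 2.** *If $\Phi$ is polyhedral or curved, Algorithm 1 solves Problem 2 in $n^{O(\log n)}{\rm poly}(\langle G\rangle)$ time. If all weights are integer multiples of $1/Q$, its running time is also polynomial in $\langle G\rangle$ and $Q\cdot{\rm vol}(V)$. In particular, it is polynomial on unweighted graphs.*

PROOF. Suppose that some $S$ is better than every set in $\mathcal L$, and choose $t$ with $\max_{S'\in\mathcal L}\Phi(S')<t<\Phi(S)$. Since $V\in\mathcal L$, we have $t>\Phi(0,0)$. By Lemma 1, $\beta_t$ has a supporting line at $\delta(S)$ with slope in $[0,1]$. Lemma 4 now gives a set in $\mathcal L$ of value greater than $t$, a contradiction.

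Every $\lambda$ used has polynomial encoding length, so Theorem 1 gives the first time bound. For the second, the slopes ${\rm vol}(S)/|S|$ take at most $n(Q\cdot{\rm vol}(V)+1)$ values. $\square$

The list $\mathcal L$ does not depend on $\Phi$. One run therefore solves Problem 2 for all polyhedral and curved functions at once.

### 3.3 Algorithm for Polyhedral Sublevel Sets

For polyhedral functions we can avoid the enumeration.

**Theorem 3.** *If $\Phi$ is polyhedral, Problem 2 can be solved in polynomial time.*

PROOF. We first show how to find a set with $\Phi(S)>t$, if one exists, for a given rational $t>\Phi(0,0)$. By Lemma 4, it suffices to compute an optimal set for the slope $\lambda$ of each linear piece of $\beta_t$.

By (F1), the set of these pairs $(t,\lambda)$ is described by the signs of a fixed finite family of integer polynomials $P(t,\lambda)$. For given $t$ there are finitely many such $\lambda$. Hence each is a root of some $P(t,\cdot)$ that is not identically zero, and we may try all such roots in $[0,1]$.

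The breakpoints of $\tau$ are rationals of polynomial encoding length. By (F3), for each root $\lambda$ we can compute a rational $\lambda'\in[0,1]$ such that the closed interval between $\lambda$ and $\lambda'$ contains no breakpoint other than possibly $\lambda$. Then ${\rm Opt}(\lambda')$ is optimal for $\lambda$.

Finally, each value $\Phi(S)$ is a root of a nonzero integer polynomial of bounded degree and polynomial encoding length. By (F3), binary search over $t>\Phi(V)$ finds an optimal set, or shows that $V$ is optimal, in polynomially many steps. $\square$

## 4 GRAPHS WITH MANY OPTIMAL COMMUNITIES

In this section we construct a cut-like function $g$, an additive function $a$ and a size function $s$ such that $g\ge a^2/s$ everywhere, with equality at many points. We then realize these functions in a graph.

### 4.1 Recursive Construction

A *box* is a product of integer ranges $\{-M_i,\dots,M_i\}$, with variables $z_i$. A function on a box is *separable* if it is a constant plus a sum of univariate functions. It is *attractive* if it is a separable function plus a sum of terms $-\varphi(z_i)\psi(z_k)$, where $i\ne k$ and $\varphi,\psi$ are nondecreasing. We store such a function as a list of terms, and write $\|\cdot\|$ for the sum of their maximum absolute values.

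The first lemma shows that two variables with opposite values can simulate arbitrary pairwise interactions.

**Lemma 5.** *For every function $H(j,z)$ on $\{-K,\dots,K\}\times\{-M,\dots,M\}$, where $K,M\ge1$, there is an attractive function $\widehat H(p,q,z)$ with $\widehat H(j,-j,z)=H(j,z)$ and $\|\widehat H\|=O(KM)\max|H|$.*

PROOF. Taking differences in both variables, write $H$ as a separable function plus $\sum_{x,y}c_{xy}[j\ge x][z\ge y]$. Here brackets denote indicators, and $|c_{xy}|\le4\max|H|$. Replace $j$ by $p$ in the separable part and in the terms with $c_{xy}\le0$. In the other terms, replace $[j\ge x]$ by $1-[q>-x]$. $\square$

**Lemma 6.** *There is an absolute constant $c_1$ with the following property. Let $D,K\ge1$ be integers, let $\Lambda=3^DK$, and let $L_0\ge\Lambda^{c_1}$ be an integer. In time ${\rm poly}(L_0)$ one can construct a box with $\sum_iM_i\le\Lambda^2$, a separable function $a$, an attractive function $g$, and a number $\gamma\in(0,1/2]$, all rational. With $s(z)=3^DL_0+\sum_iz_i$, there are points $z^j$, indexed by $j\in\{-K,\dots,K\}^D$, such that:*

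*(a) $g-a^2/s$ is zero at every $z^j$ and at least $\gamma$ at every other point;*

*(b) the ratios $a(z^j)/s(z^j)$ are pairwise distinct;*

*(c) there are variables $p_1,q_1,\dots,p_D,q_D$ with $p_d=j_d$ and $q_d=-j_d$ at $z^j$.*

PROOF. We construct levels $d=0,\dots,D$, where level $d$ satisfies (a)–(c) with $d$ in place of $D$. Level $d$ has $3^d-1$ variables, each with $M_i\le dK$. Thus at every level there are at most $\Lambda$ variables, each of absolute value at most $\Lambda$. Level $0$ is a single point, with $a=g=0$, $s=L_0$ and $\gamma=1/2$.

Suppose that $z,a,g,s,\gamma$ describe level $d-1$. Keep each variable $z_i$, and add two variables $z_i^+,z_i^-$ with range bound $M_i+K$. Also add $p=p_d$ and $q=q_d$ with range bound $K$. Put $L=3^dL_0$ and let $y$ be the sum of all variables, so that the new size function is $s'=L+y$. Call a point *aligned* if
$$q=-p\quad\text{and}\quad z_i^\pm=z_i\pm p\ \text{ for all }i.$$
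Each choice of $z$ and $p$ gives exactly one aligned point, and at that point $s'=3s(z)$.

*Step 1: making all aligned points tight.* Define the separable function
$$\bar a=L\,\frac{p-q}2+\frac34\sum_i\big((z_i^+)^2-(z_i^-)^2\big).$$
At an aligned point, $\bar a=Lp+3p\sum_iz_i=ps'$. In general, put $u=(p-q)/2$ and $b=\bar a-us'$. The terms involving $L$ cancel, so $|b|\le2\Lambda^3$. We have
$$\frac{\bar a^2}{s'}=Lu^2+r,\qquad\text{where } r=u^2y+2ub+\frac{b^2}{s'}.$$
For large $c_1$ we have $s'\ge4\Lambda^2$, and hence $|r|\le6\Lambda^4$. Now consider
$$H=j^2\sum_i(z_i+z_i^++z_i^-)+8\Lambda^4\sum_i\Big((z_i^+-z_i-j)^2+(z_i^--z_i+j)^2\Big).$$
Its expansion consists of univariate terms, negative multiples of $z_iz_i^\pm$, and terms involving $j$ and one other variable. By Lemma 5, there is an attractive $\widehat H$ that equals $H$ whenever $(p,q)=(j,-j)$. It satisfies $\|\widehat H\|\le\Lambda^{O(1)}$, independently of $L_0$. Define the attractive function $\bar g=L(p^2+q^2)/2+\widehat H$. Then
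$$\bar g-\frac{\bar a^2}{s'}=\frac{L(p+q)^2}4+\widehat H-r.\tag{4}$$
There are three cases.

- If $p+q\ne0$, then (4) is at least $L/4-\Lambda^{O(1)}\ge1$, provided that $c_1$ is large enough.
- If $p+q=0$ but the point is not aligned, then (4) is at least $8\Lambda^4-\Lambda^4-6\Lambda^4\ge1$.
- If the point is aligned, then $b=0$ and $\widehat H=p^2y=r$, so (4) is zero.

*Step 2: inserting the previous level.* Since $a$ is separable, Lemma 5 gives an attractive function $\widehat A$ that equals $p\cdot a(z)$ whenever $q=-p$. For a small $\varepsilon>0$, put
$$a'=\bar a+\varepsilon a(z),\qquad g'=\bar g+2\varepsilon\widehat A+\frac{\varepsilon^2}3g(z),\qquad\gamma'=\frac{\varepsilon^2\gamma}3.$$
At an aligned point, $\bar a=ps'$, $\bar g=p^2s'$ and $s'=3s$. Therefore
$$g'-\frac{a'^2}{s'}=\frac{\varepsilon^2}3\Big(g-\frac{a^2}s\Big),\qquad \frac{a'}{s'}=p+\frac{\varepsilon a}{3s}.\tag{5}$$
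Choose $\varepsilon$ so that $g'-a'^2/s'$ differs from (4) by at most $1/2$ everywhere, and so that $\|a'-\bar a\|\le1$ and $\|g'-\bar g\|\le1$. Then $g'-a'^2/s'\ge1/2\ge\gamma'$ at all points that are not aligned, and $|\varepsilon a/(3s)|<1/2$. By (5) and induction, properties (a)–(c) hold at level $d$.

It remains to bound the sizes of the numbers. The norms of $\bar a$ and $\bar g$ are at most $L_0^{O(1)}$, with an exponent independent of $d$. The same then holds for $a'$ and $g'$. Thus a single choice $\varepsilon=L_0^{-c_2}$, with an absolute integer $c_2$, works at all levels. All numbers have $O(D\log L_0)$ bits, and each level adds $\Lambda^{O(1)}$ terms. $\square$

**Encoding by sets.** We call set functions on $2^U$ *affine* and *attractive*, respectively, if they have the forms
$$a(S)=a_\emptyset+\sum_{u\in S}a_u,\qquad g(S)=g_\emptyset+\sum_{u\in S}g_u-\sum_{\{u,v\}\subseteq S}c_{uv}\quad(c_{uv}\ge0).$$
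To pass from a box to sets, replace each $z_i$ by an ordered chain of $2M_i$ elements. Encode a point by taking the first $z_i+M_i$ elements of each chain. By telescoping, separable functions become affine and attractive functions remain attractive. The size function becomes $s(S)=s_0+|S|$, where $s_0=3^DL_0-\sum_iM_i$.

Whenever $v$ immediately follows $u$ in a chain, add $\Pi\,[v\in S]\,(1-[u\in S])$ to $g$. These terms are attractive and vanish on encodings of points. A sufficiently large $\Pi$, of polynomial encoding length, makes $g-a^2/s\ge1$ on all other sets.

### 4.2 Realization in a Graph

A *frame* consists of a 1-Lipschitz function $\beta:[0,\infty)\to[0,\infty)$ and real algebraic numbers $\delta_*,\delta_0,\sigma_0,\lambda_0,\kappa$ such that $0<\delta_*<\delta_0$, $\sigma_0=\beta(\delta_0)>0$, $\kappa>0$, and
$$\beta(\delta)\le\sigma_0\,\frac{\max\{0,\delta-\delta_*\}}{\delta_0-\delta_*}\qquad(0\le\delta\le\delta_0).\tag{6}$$
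Since $\beta(\delta_*)=0$, we have $\sigma_0\le\delta_0-\delta_*$. Hence $\rho_0:=(\delta_0-\sigma_0)/2$ is positive. In the next lemma, all constants may depend on the frame.

**Lemma 7.** *For every frame there is a constant $c_0$ with the following property. Let $a$ be affine and $g$ attractive on $2^U$, with rational coefficients of absolute value at most $A$, where $A\ge1$. Let $s_0\ge c_0(|U|+1)$ be an integer, and let $0<\xi\le\eta\le(s_0A)^{-c_0}$ be rationals. Put $s(S)=s_0+|S|$ and $h(S)=\eta\,a(S)/s(S)$. In time polynomial in $s_0$ and the encoding length of these data, one can construct a graph whose vertex set is a disjoint union $C\cup U\cup Z$ of size $O(s_0^3)$, such that:*

*(a) for $S\subseteq U$ and $T=C\cup S$, the equalities*
$$\delta(T)=\delta_0+h(S),\qquad\sigma(T)=\sigma_0+\lambda_0h(S)+\kappa\eta^2\frac{g(S)}{s(S)}$$
*hold up to an additive error of at most $\xi$ each;*

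*(b) every other nonempty $T$ satisfies $\sigma(T)\ge\beta(\delta(T))$.*

*The weights are $O(1)$ and are multiples of $1/Q$ for an integer $Q=O(s_0^6/\xi)$. If the numbers in the frame are rational, one can instead obtain rational weights with no error in (a).*

PROOF. Let $|C|=s_0$. The size of $Z$ is fixed below. Give each pair $\{u,v\}\subseteq U$ the weight $\kappa\eta^2c_{uv}/2$, and let $k_u$ be the total of these weights at $u$. Spread the following total weights evenly over the corresponding pairs:

- $x_u$ between $u$ and $C$, and $y_u$ between $u$ and $Z$, for each $u\in U$;
- $x_C$ inside $C$, and $y_C$ between $C$ and $Z$.

Define these totals by
$$\begin{aligned}
x_u+y_u+k_u&=\delta_0+\eta a_u,\\
y_u-x_u+k_u&=\sigma_0+\lambda_0\eta a_u+\kappa\eta^2g_u,\\
2x_C+\textstyle\sum_ux_u+y_C&=\delta_0s_0+\eta a_\emptyset,\\
\textstyle\sum_ux_u+y_C&=\sigma_0s_0+\lambda_0\eta a_\emptyset+\kappa\eta^2g_\emptyset.
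\end{aligned}$$
The last two left-hand sides are ${\rm vol}(C)$ and $w_{\rm cut}[C]$. Moreover,
$$w_{\rm cut}[C\cup S]=w_{\rm cut}[C]+\sum_{u\in S}(y_u-x_u+k_u)-\kappa\eta^2\sum_{\{u,v\}\subseteq S}c_{uv}.$$
Thus (a) holds without error.

To prove (b), we first examine the graph $G_0$ obtained for $\eta=0$. There,
$$x_u=\rho_0,\quad y_u=\rho_0+\sigma_0,\quad x_C=\rho_0s_0,\quad y_C=\sigma_0s_0-\rho_0|U|.$$
For large $c_0$, all four are bounded below by a positive constant. We claim that in $G_0$ every set $T$ considered in (b) satisfies
$$\delta(T)\le\delta_*/2\qquad\text{or}\qquad\sigma(T)-\beta(\delta(T))\ge\omega,\tag{7}$$
where $\omega=\Omega(1/s_0)$.

Let $n_0=s_0+|U|$ and $n_1=\lceil4\delta_0n_0/\delta_*\rceil$. Every vertex of $C\cup U$ has degree $\delta_0$, and $Z$ has no internal edges. Hence ${\rm vol}(Z)\le\delta_0n_0$ and ${\rm vol}(V)\le2\delta_0n_0$. The first alternative of (7) therefore holds when $|T|\ge n_1$.

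Assume $|T|<n_1$. All vertices of $Z$ have the same degree, so ${\rm vol}(T\cap Z)\le\zeta:=n_1\delta_0n_0/|Z|$. Choose $|Z|=O(s_0^3)$ so that
$$\zeta\le\min\Big\{\frac{\delta_*}2,\ \frac{\sigma_0\delta_*}{4\delta_0n_1}\Big\}.$$
Let $T_0=T\setminus Z$. If $T_0=\emptyset$, the first alternative holds again. Otherwise put $\chi=|T_0\cap C|/s_0$. Then
$$w_{\rm in}[T_0]\le\chi^2\rho_0s_0+\chi\rho_0|T_0\cap U|=\chi\rho_0|T_0|.$$
Since $\delta(T_0)=\delta_0$, this gives $\sigma(T_0)\ge\sigma_0+2(1-\chi)\rho_0$. If $T=T_0$, then $\chi\le1-1/s_0$, and the second alternative holds.

In the remaining case, $\theta=|T_0|/|T|$ lies in $[1/n_1,1-1/n_1]$. We have $|\delta(T)-\theta\delta_0|\le\zeta$ and $\sigma(T)\ge\theta\sigma_0-\zeta$. By (6),
$$\theta\sigma_0-\beta(\theta\delta_0)\ge\sigma_0\min\Big\{\theta,\ \frac{(1-\theta)\delta_*}{\delta_0-\delta_*}\Big\}\ge\frac{\sigma_0\delta_*}{\delta_0n_1}.$$
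As $\beta$ is 1-Lipschitz, $\sigma(T)-\beta(\delta(T))\ge\sigma_0\delta_*/(2\delta_0n_1)$. This proves (7).

Passing from $G_0$ to the actual value of $\eta$ changes the weights by $O(\eta As_0^2)$ in total. For large $c_0$, the totals $x_u,y_u,x_C,y_C$ stay positive. Now round all weights to nonnegative multiples of $1/Q$, with total change at most $\xi/2$, and delete edges of weight zero. The rounding can be skipped for a rational frame. Then (a) holds. For large $c_0$, each $\delta(T)$ and $\sigma(T)$ differs from its value in $G_0$ by at most $\min\{\delta_*,\omega\}/2$. Since $\beta$ is 1-Lipschitz and vanishes on $[0,\delta_*]$, (7) implies (b). $\square$

### 4.3 The Lower Bound

**Theorem 4.** *For every sufficiently large $n$, there is an $n$-vertex graph $G$ with rational weights such that $F_G$ has $n^{\Omega(\log n)}$ linear pieces.*

PROOF. Let $\beta(\delta)$ be $0$ on $[0,1]$, $(\delta-1)^2/4$ on $[1,3]$, and $\delta-2$ on $[3,\infty)$. This convex function forms a frame with
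$$\delta_*=1,\quad\delta_0=2,\quad\sigma_0=\tfrac14,\quad\lambda_0=\tfrac12,\quad\kappa=\tfrac14.$$
Apply Lemma 6 with $K=3^D$ and a sufficiently large $L_0=\Lambda^{O(1)}$. Encode the result by sets, and apply Lemma 7 without rounding and with $\eta$ so small that $|h(S)|<1$ for all $S$. For $T=C\cup S$ we obtain
$$\sigma(T)-\beta(\delta(T))=\frac{\kappa\eta^2}{s(S)}\Big(g(S)-\frac{a(S)^2}{s(S)}\Big)\ge0.$$
Together with Lemma 7(b), this shows that all points $(\delta(T),\sigma(T))$ lie in the epigraph of $\beta$. By Lemma 6, at least $3^{D^2}$ distinct points lie in the interior of its parabolic arc.

Each of these points is the unique maximizer of $\lambda\delta-\sigma$ over the epigraph when $\lambda\in(0,1)$ is the tangent slope at that point. As there are finitely many subsets, it remains optimal among them in a neighborhood of $\lambda$. It therefore contributes its own piece to $F_G$.

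The graph has $2^{O(D)}$ vertices. Choose $D=\Theta(\log n)$ so that it has at most $n$ vertices, and pad it with isolated vertices. Adding isolated vertices to a set moves its point toward the origin, which keeps it in the epigraph. $\square$

## 5 HARDNESS

In this section we prove the remaining entries of Table 1.

### 5.1 Curved Functions

**Theorem 5.** *Let $\Phi$ be curved. Problem 2 has no polynomial-time algorithm unless FPT = W[1]. It has no $n^{o(\log n)}{\rm poly}(\langle G\rangle)$-time algorithm unless ETH fails.*

PROOF. By Lemma 1 and (F2), some $\beta_t$ has positive second derivative on an interval. By (F1), we may take $t$ algebraic. Put $\beta=\beta_t$, and choose a rational $\delta_0$ near which $\beta$ is smooth and $\beta''>0$. Put
$$\sigma_0=\beta(\delta_0),\qquad\lambda_0=\beta'(\delta_0),\qquad\kappa=\beta''(\delta_0)/2.$$
These numbers are algebraic by (F1). Also $\sigma_0>0$, because $\beta$ is nonnegative and strictly increasing near $\delta_0$. Choose a rational $\delta_*>0$ with $\beta(\delta_*)=0$. Convexity gives (6), so we have a frame.

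Consider a constraint satisfaction instance with $D$ variables $j_1,\dots,j_D\in\{-K,\dots,K\}$ and one constraint for each pair of variables. Let $\pi(j)$ count the violated constraints. We reduce its satisfiability to Problem 2 in time $(3^DK)^{O(1)}$.

Apply Lemma 6 with a sufficiently large $L_0=\Lambda^{O(1)}$. By Lemmas 5 and 6(c), there is an attractive function $\widehat\pi$ with $\widehat\pi(z^j)=\pi(j)$. Put
$$\tilde\gamma=\frac{\gamma}{2(\|\widehat\pi\|+1)},\qquad\tilde g=g+\tilde\gamma\,\big(\widehat\pi-\tfrac12\big).$$
Then $\tilde g-a^2/s$ equals $\tilde\gamma(\pi(j)-\frac12)$ at $z^j$, and is at least $\gamma/2$ elsewhere. After encoding by sets, its minimum is $-\tilde\gamma/2$ if the instance is satisfiable, and at least $\tilde\gamma/2$ otherwise.

Apply Lemma 7 to $a$ and $\tilde g$. For $T=C\cup S$, Taylor's theorem gives
$$\sigma(T)-\beta(\delta(T))=\frac{\kappa\eta^2}{s(S)}\Big(\tilde g(S)-\frac{a(S)^2}{s(S)}\Big)+O\big(|h(S)|^3+\xi\big).$$
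Take $\xi=\eta^3$. The error term is then $O(\eta^3A^3)$. Hence a sufficiently small $\eta$ of polynomial encoding length makes it smaller than $\kappa\eta^2\tilde\gamma/(2s(U))$. By (2) and Lemma 7(b), some set has $\Phi(T)>t$ if and only if the instance is satisfiable.

Finding a $k$-clique in a graph with $n'$ vertices is such an instance, with $D=k$ and $K\le n'$. A polynomial algorithm for Problem 2 would solve it in $2^{O(k)}{\rm poly}(n')$ time, which implies FPT = W[1] [7].

For the second statement, consider 3-Coloring on $n'$ vertices. Split the vertices into $D=\lceil\sqrt{n'}\rceil$ groups of size at most $D$, and let each variable range over the colorings of one group. Then $K\le3^D$, so the constructed graph and its encoding have size $2^{O(\sqrt{n'})}$. An algorithm with the stated running time would solve 3-Coloring in $2^{o(n')}$ time, contradicting ETH [15]. $\square$

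### 5.2 Nonconvex Functions

An arbitrary point of nonconvexity need not satisfy (6). We therefore work near the first such point.

**Lemma 8.** *If $\Phi$ is nonconvex, there are an algebraic $t>\Phi(0,0)$ and a frame with $\beta=\beta_t$ such that, for all sufficiently small $|h|$,*
$$\beta(\delta_0+h)\le\sigma_0+\lambda_0h-\kappa h^2.\tag{8}$$

PROOF. By Lemma 1 and (F1), there is an algebraic $t$ for which $\beta=\beta_t$ is not convex. Let $\delta_1$ be the largest number such that $\beta$ is convex on $[0,\delta_1]$. It is positive and algebraic. Choose a rational $\delta_*>0$ with $2\delta_*<\delta_1$ and $\beta(2\delta_*)=0$. By (F2) and Lemma 1, $\beta$ has left and right derivatives $\lambda_-,\lambda_+\in[0,1]$ at $\delta_1$.

Suppose first that $\lambda_+<\lambda_-$. Take $\delta_0=\delta_1$, a rational $\lambda_0\in(\lambda_+,\lambda_-)$, and $\kappa=1$. Then (8) holds. We have $\sigma_0=\beta(\delta_0)>0$ because $\lambda_->0$, and (6) follows from convexity on $[0,\delta_0]$.

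Now suppose that $\lambda_+\ge\lambda_-$. By (F2) and the maximality of $\delta_1$, we have $\beta''<0$ on an interval immediately to the right of $\delta_1$. Since $\beta$ is nondecreasing, it follows that $\lambda_+>0$. Convexity also gives $\lambda_+\ge\lambda_-\ge\beta(\delta_1)/(\delta_1-2\delta_*)$. Together, these imply $\lambda_+>\beta(\delta_1)/(\delta_1-\delta_*)$. Hence a rational $\delta_0>\delta_1$ close enough to $\delta_1$ satisfies
$$\lambda_0:=\beta'(\delta_0)>\frac{\sigma_0}{\delta_0-\delta_*},\qquad\text{where }\sigma_0:=\beta(\delta_0)>0.$$
On $[\delta_1,\delta_0]$, the function $\beta$ is at most its tangent at $\delta_0$, and therefore at most the line through $(\delta_*,0)$ and $(\delta_0,\sigma_0)$. By convexity, it is at most that line on $[\delta_*,\delta_1]$ as well. This proves (6). Any rational $\kappa\in(0,-\beta''(\delta_0)/2)$ gives (8). $\square$

**Theorem 6.** *If $\Phi$ is nonconvex, Problem 2 is NP-hard, even when all weights are $O(1)$ and are multiples of $1/Q$ for an integer $Q\le{\rm poly}(n)$.*

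PROOF. Use the frame from Lemma 8. We reduce from Clique [17]. Let $\Gamma$ be a graph on $U$, let $2\le k\le|U|$, and let $e_\Gamma(S)$ count the edges of $\Gamma$ inside $S$. Put $s_0=\lceil c_0\rceil(|U|+1)$, $n_0=s_0+|U|$ and $\gamma=1/(2n_0|U|^2)$. Define
$$a(S)=|S|-k,\qquad g(S)=\gamma\Big(\binom k2-\frac12-e_\Gamma(S)\Big).$$
The function $g$ is attractive. If $S$ is a $k$-clique, then $a(S)=0$ and $g(S)=-\gamma/2$. Every other $S$ satisfies $g(S)+a(S)^2/s(S)\ge\gamma/2$. This is immediate for $|S|=k$. For $|S|\ne k$, it follows from $a(S)^2/s(S)\ge1/n_0$ and $g(S)\ge-1/(2n_0)$.

Apply Lemma 7 with inverse-polynomial $\eta$ and $\xi$, chosen so that (8) applies to every $h(S)$ and $2\xi<\kappa\eta^2\gamma/(2n_0)$. Let $T=C\cup S$. If $S$ is a $k$-clique, then
$$\sigma(T)-\beta(\delta(T))\le-\frac{\kappa\eta^2\gamma}{2n_0}+2\xi<0.$$
Otherwise (8) gives
$$\sigma(T)-\beta(\delta(T))\ge\frac{\kappa\eta^2}{s(S)}\Big(g(S)+\frac{a(S)^2}{s(S)}\Big)-2\xi>0.$$
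By (2) and Lemma 7(b), the optimal value exceeds $t$ exactly when $\Gamma$ has a $k$-clique. $\square$

This completes Table 1. To restate its first row, suppose that $\Omega_t$ is a polyhedron. Then $\beta_t$ is the maximum of $0$ and finitely many lines with slopes in $(0,1]$. By (1) and (2), the condition $\Phi>t$ is a finite disjunction of conditions $\rho-\alpha\sigma>b$ with $\alpha\ge0$. Conversely, any such disjunction makes $\Omega_t$ a polyhedron. Since FPT $\ne$ W[1] implies P $\ne$ NP, Theorems 3, 5 and 6 give the following characterization.

**Corollary 1.** *Assume FPT $\ne$ W[1], and let $\Phi$ be admissible. Problem 2 is polynomial-time solvable on weighted graphs if and only if, for every $t>\Phi(0,0)$, there are finitely many pairs $(\alpha_i,b_i)$ with $\alpha_i\ge0$ such that, for all $\rho,\sigma\ge0$,*
$$\Phi(\rho,\sigma)>t\iff\rho-\alpha_i\sigma>b_i\ \text{ for some }i.$$

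## 6 CONCLUSION

We have shown that the trade-off between density and average cut has $n^{\Theta(\log n)}$ pieces in the worst case on weighted graphs. We have also classified the exact maximization of every admissible quality function of these two criteria. Under ETH, the curved functions form an intermediate class: they are neither polynomial-time solvable nor NP-hard.

Two extensions remain open. Our hardness results use weights, so they do not determine which nonconvex functions are hard on simple unweighted graphs. The classification also does not cover functions that additionally depend on $|S|$ or on the total volume of the graph.
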